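# The Sample Complexity and Critical Weight Decay of Discrete Neural Networks on Boolean Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth-2 discrete fully connected networks (DFCNs) were introduced by Mingard et al. (2025) as a solvable model in which the DNF complexity of a target explains how well it is learned. We ask how many examples their Bayesian posterior needs as the input dimension $n$ grows. Without weight decay, learning a single input bit takes $2^{\gamma n+o(n)}$ examples, where $\gamma\approx0.8597$. Parity on $0.85n$ bits takes at most twice as many, while a certain polynomial-size DNF takes more than $2^{0.91n}$. We derive the exact limiting learning curve for these parities and show that the same phenomena occur at every fixed weight decay $\lambda$. We then determine how much weight decay makes all short DNFs learnable from polynomially many examples. If the output sign is fixed, the threshold has order $n/\log n$. If the posterior chooses the sign, the threshold is half the logarithm of the width, up to an additive $O(\log n)$.

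## 1 Introduction

A common explanation for generalisation in overparameterised networks is that simple functions occupy more of parameter space. A network drawn at random among those that fit the data should then learn simple targets from fewer examples than complex ones.

Rigorous work on this idea falls into three groups. *(i) Occam bounds* show that about $\ln(1/P(f))$ examples suffice, where $P(f)$ is the prior probability of the target. They do not say how many are necessary. *(ii) Wide-network limits* show that posterior sampling can either fail or survive as the width diverges, depending on the parameterisation. *(iii) Solvable models* aim to connect the prior, the complexity of the target and the learning curve in one system. The DFCN of Mingard et al. (2025) belongs to the last group. Its hidden units are the clauses of a formula in disjunctive normal form (DNF). In experiments at $n=7$, targets of smaller DNF complexity $K(f)$ are learned from less data, and a small weight decay strengthens the effect.

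This leaves a basic question. When $n$ is large, how many examples does the DFCN posterior need, and how much weight decay does it take for $K(f)$ to control that number?

### 1.1 Our contribution

1. **An exact learning curve:** For fixed weight decay, the posterior network is almost constant below an explicit, exponentially large sample size, whatever the target (Theorem 4.1). At that scale we compute its error on parities exactly (Theorem 4.2).
2. **DNF complexity does not order the targets:** Raising $K(f)$ from $1$ to an exponential in $n$ can cost less than a factor of two in data (Corollary 4.3). A target of polynomial complexity can cost an exponential factor (Theorem 4.4).
3. **The effect of weight decay:** With a fixed output sign, the logarithm of the sample complexity of every short, roughly balanced DNF is $\Theta(n/(1+\lambda))$, up to logarithmic terms (Theorem 4.5).
4. **A critical weight decay for Occam's razor:** With a free sign and width $M$, all targets of polynomial complexity are learnable from polynomially many examples exactly when $\lambda\ge\frac12\ln M-O(\log n)$ (Corollary 4.7).

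| Target | $K(f)$ | Examples needed at $\lambda=0$ |
|---|---|---|
| $x_1$ | $1$ | $2^{\gamma n+o(n)}$, with $\gamma\approx0.8597$ |
| $k$-parity, $k\le0.85n$ | $k2^{k-1}$ | at most twice as many as for $x_1$ |
| The DNF of Theorem 4.4 | $n^{O(1)}$ | more than $2^{0.91n}$ |

*Table 1. Sample sizes needed to reach a small fixed test error.*

### 1.2 Related work

The model, the measure $K(f)$ and the parity experiments are due to Mingard et al. (2025). Their theorems concern representation and the prior. Their account of weight decay assumes that the smallest representation of a function dominates its posterior weight.

Occam bounds go back to Blumer et al. (1987). They were developed for random interpolating networks by Valle-Pérez et al. (2019), Buzaglo et al. (2024) and Harel et al. (2024). At fixed $\lambda$, a DFCN has $\ln(1/P(x_1))=\Omega(2^n)$, so our upper bounds improve on this approach by an exponential factor. They also come with matching lower bounds. Haussler et al. (1996) give general rigorous bounds on learning curves. Alexander et al. (2025) prove that posterior sampling deteriorates with width in matrix factorisation, and Vaintrob and Hänni (2026) obtain width-independent learnability under mean-field scaling. We know of no earlier determination of a DFCN learning curve or of either weight-decay threshold.

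Several ideas are borrowed. The removal of clauses by counterexamples resembles the elimination algorithm of Valiant (1984). Penalties logarithmic in the number of parameters are familiar from sparse regression (Foster and George, 1994). We use a concentration inequality of Boucheron et al. (2000) and the DNF compression theorem of Lovett et al. (2020). The last step of Appendix E.3 adapts the argument of O'Donnell and Wimmer (2007) that narrow DNFs cannot approximate the complement of the Tribes function.

## 2 Preliminaries and intuition

### 2.1 The DFCN posterior

Let $\mu$ be the uniform measure on $\{0,1\}^n$, with $n\ge2$. A *clause* $C$ is a conjunction of $|C|\ge1$ literals on distinct variables. We identify it with the subcube on which it is true, so $\mu(C)=2^{-|C|}$. All targets are non-constant.

**Definition 2.1 (DFCN).** Fix a positive integer $\alpha$ and let $M=\alpha2^{n-1}$. The parameters $\theta$ are a sign $\beta\in\{\pm1\}$ and weights $W^{(1)}\in\{-1,0,1\}^{M\times n}$ and $W^{(2)}\in\{0,\beta\}^M$. Row $j$ of $W^{(1)}$ encodes a clause, with $+1$ for $x_i$ and $-1$ for $\neg x_i$. Unit $j$ equals this clause if both the row and $W^{(2)}_j$ are non-zero. Otherwise the unit is *idle* and equals the empty set. Let $U$ be the union of the units. The network computes $f_\theta=\mathbf 1_U$ if $\beta=1$, and $f_\theta=1-\mathbf 1_U$ if $\beta=-1$.

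**Definition 2.2 (DNF complexity).** Given a target $f$ and a sign, let $G$ be the set that $U$ should equal: $f^{-1}(1)$ if $\beta=1$, and $f^{-1}(0)$ if $\beta=-1$. Let $N$ be its complement. We write $K_\beta(f)$ for the least total number of literals in a collection of clauses with union $G$, and $K(f)=\min_\beta K_\beta(f)$.

**Definition 2.3 (Posterior).** For $\lambda\ge0$, let
$$P_\lambda(\theta)\propto\exp\bigl(-\lambda\|W^{(1)}\|_1-\lambda\|W^{(2)}\|_1\bigr).$$
Let $S$ consist of $m\ge1$ independent uniform inputs labelled by $f$. The *free-sign* posterior is $P_\lambda$ conditioned on fitting $S$. The *fixed-sign* posterior is also conditioned on $\beta$. The test error of a posterior draw is $\epsilon=\mu(f_\theta\ne f)$.

This is the target distribution of the Metropolis sampler of Mingard et al. (2025) in the limit of a 0–1 likelihood. Both treatments of the sign occur in that paper: the sampler keeps $\beta$ fixed, while the prior and $K(f)$ allow either value.

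Probabilities are over both $S$ and the posterior draw. Limits are taken as $n\to\infty$, the target may depend on $n$, and asymptotic statements about random quantities hold in probability. Unless a sign is specified, results hold for both fixed signs and for the free sign.

### 2.2 Covering and eliminating

To learn $f$, the network must cover $G$ and must have few units that spill into $N$. DNF complexity measures the cost of the first task. The second task has a different cost. The prior supplies exponentially many units that the data never asked for, and such a unit is excluded only when an example from $N$ lands inside it. Excluding a clause of length $\ell$ takes at least about $2^\ell$ examples. The relevant quantity is therefore the length of the *longest* clause that is likely to fire on a given input.

## 3 Untrained neural networks

Put
$$z=e^{-\lambda},\qquad q=\frac z{1+z},\qquad p=\frac{2z}{1+2z}.$$
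Under $P_\lambda$, the sign is uniform and the units are independent. A second-layer weight is non-zero with probability $q\le\frac12$, and a first-layer weight with probability $p\le\frac23$. A unit thus equals the clause $C$ with probability
$$\pi(C)=\pi_{|C|},\qquad \pi_\ell=q\,(p/2)^\ell(1-p)^{n-\ell}=\frac{q\,z^\ell}{(1+2z)^n}.$$
We call $\pi(\mathcal C)=\sum_{C\in\mathcal C}\pi(C)$ the *mass* of a family of clauses $\mathcal C$.

**Definition 3.1 (Firing profile).** The expected number of units of length $\ell$ that contain a given input is $a_\ell=M\binom n\ell\pi_\ell$. The *critical length* is $L=\max\{\ell:a_\ell\ge1\}$.

With $H$ the binary entropy in bits, let
$$\varphi(\tau)=1+H(\tau)+\tau\log_2z-\log_2(1+2z).$$

**Proposition 3.2.** *Fix $\lambda\ge0$. The function $\varphi$ has a unique zero $\gamma$ in $(p,1)$. Put $r=\gamma/((1-\gamma)z)$ and $\nu=\log_2r$. Then $r>2$, $\gamma\nu>1$, and*
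$$L=\gamma n-\frac{\log_2n}{2\nu}+O(1).$$
*Moreover, $r_n=a_L/a_{L+1}$ tends to $r$, and $1\le a_L<r_n$. We have $a_{L-j}\le a_Lr_n^{\,j}$ whenever $1\le L-j\le n$, and $a_{L-j}/a_L\to r^j$ for each fixed integer $j$.*

*Proof.* See Appendix B.1.

At $\lambda=0$, the equation for $\gamma$ is $H(\gamma)=\log_2(3/2)$, which gives $\gamma\approx0.8597$ and $\nu\approx2.616$. The value $\lambda=0.01$ used in the original experiments gives $\gamma\approx0.8587$.

## 4 Trained neural networks

### 4.1 A threshold set by the prior

**Theorem 4.1.** *Fix $\lambda\ge0$.*

*(a) If $m=o(2^L)$, then $\mu(U)\to1$ for every target. The posterior network thus agrees with a constant on almost all inputs.*

*(b) If $f$ depends on $k$ variables and $m/2^{L+k}\to\infty$, then $\epsilon\to0$.*

*Proof.* See Appendix B.2.

In particular, all functions of $o(n)$ variables whose means stay away from $0$ and $1$ have sample complexity $2^{\gamma n+o(n)}$.

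### 4.2 The learning curve of parity

Define
$$\Psi(u)=\sum_{j\in\mathbb Z}r^je^{-u2^j},\qquad c_k=\frac{\gamma^k+(1-\gamma^k)\,r}{1-q+qp^k/2}.$$

**Theorem 4.2.** *Fix $\lambda\ge0$ and $u>0$. Let $f$ be parity on $k=k_n$ bits, where $1\le k\le L-3\log_2n$. If $m/2^L\to u$, then*
$$\epsilon=\tfrac12\Bigl(1-\exp\bigl(-a_L\,c_k\,\Psi(u)\bigr)\Bigr)+o(1).$$

**Corollary 4.3.** *In this setting, with probability tending to one, the error on $k$-parity after $2m$ examples is smaller than the error on $x_1$ after $m$ examples.*

*Proof.* See Appendix C for both statements.

Shifting the index gives $\Psi(2u)=\Psi(u)/r$, so $u^\nu\Psi(u)$ is a positive periodic function of $\log_2u$. The limiting curve therefore has a plateau at chance level, followed by a power law $u^{-\nu}$. Larger parities are harder, since $c_k$ increases with $k$. But $c_k$ is bounded, whereas $K(f)=k2^{k-1}$ grows exponentially.

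### 4.3 A short DNF that is harder than parity

**Theorem 4.4.** *Fix $\lambda\ge0$. There are a constant $\gamma'>\gamma$ and monotone targets $f_n$ with $K_{+1}(f_n)=n^{O(1)}$ such that*
$$\epsilon\ge\tfrac14-o(1)\qquad\text{whenever }m\le2^{\gamma'n}.$$
*This holds with a free sign and with $\beta=1$ fixed. The target $f_n$ differs from $x_1\vee x_2$ on at most a $1/n$ fraction of inputs. At $\lambda=0$ one can take $\gamma'=0.91$.*

*Proof.* See Appendix D.

The target is true on every input with noticeably more ones than zeros. A typical negative input then lies in many clauses that consist almost entirely of positive inputs. Such clauses are exponentially harder to exclude, and together they cover almost all of $N$.

### 4.4 How much weight decay is enough?

We now let $\lambda$ depend on $n$.

**Theorem 4.5 (Fixed sign).** *There is an absolute constant $C_0$ such that the following hold for every target and either fixed sign.*

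*(a) If $m=o(2^{n/(4+4\lambda)})$, then $\mu(U)\to1$. This part also holds with a free sign.*

*(b) If $m\ge\bigl(n(1+\lambda)K_\beta(f)\bigr)^{C_0}\,2^{C_0n/(1+\lambda)}$, then $\epsilon\to0$.*

**Theorem 4.6 (Free sign).**

*(a) For every target, $\epsilon\to0$ if $m\big/\bigl(n(1+\lambda)K(f)+nMe^{-2\lambda}\bigr)\to\infty$.*

*(b) There are targets $f_n$, independent of $\lambda$, with $K_{+1}(f_n)\le2n$ and the following property. If $n\le m\le n^{O(1)}$ and $m=o(Me^{-2\lambda}/n^2)$, then $\epsilon\ge\frac1{2e}-o(1)$.*

*Proof.* See Appendix E for both theorems.

Call a sequence of targets *learnable* if $\epsilon\to0$ with $m=n^c$ for some integer $c\ge1$.

**Corollary 4.7 (Critical weight decay).** *Suppose $\lambda\le n^{O(1)}$.*

*(a) With a fixed sign $\beta$, every sequence with $K_\beta(f_n)=n^{O(1)}$ is learnable if and only if $\lambda=\Omega(n/\log n)$.*

*(b) With a free sign, every sequence with $K(f_n)=n^{O(1)}$ is learnable if and only if*
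$$\lambda\ge\tfrac12\ln M-O(\log n).$$

*Proof.* Sufficiency follows from Theorems 4.5(b) and 4.6(a). If the condition in (a) fails, then $2^{n/(4+4\lambda)}$ is superpolynomial along a subsequence, and Theorem 4.5(a) shows that $x_1$ is not learnable. If the condition in (b) fails, then $Me^{-2\lambda}$ is superpolynomial along a subsequence, and Theorem 4.6(b) applies. ∎

Leaving a single binary parameter to the posterior thus raises the required weight decay by a factor of order $\log n$. The cheapest non-idle unit has norm two. One extra admissible unit of this kind multiplies the evidence for a sign by about $\exp(Me^{-2\lambda})$. Below the threshold, this factor can favour a sign under which the target has no short approximation.

## 5 Discussion

In a fully expressive DFCN with fixed weight decay, the data needed to learn a simple target are spent almost entirely on excluding unwanted units. This cost is set by the tail of the firing profile and by how thinly a clause can meet $N$. DNF complexity records neither. It gives a polynomial guarantee only once weight decay grows almost linearly with $n$.

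These results are compatible with the experiments of Mingard et al. (2025). For $n=7$, $M=128$ and $\lambda=0$, we have $L=4$, so $2^L$ equals their smallest training set. At that size the cost of exclusion has not yet separated from the cost of covering.

**Limitations.** We study the posterior under uniform inputs and make no claim about the mixing time of a sampler. Second-layer weights may vanish, as in the original training algorithms. The original study of untrained networks instead switches on every non-zero row, and we do not treat the posterior of that prior. The exponent $0.91$ is only a lower bound.

**Future directions.** The learning curve of $k$-parity for $k>\gamma n$ remains open. It would also be interesting to find the largest sample exponent attained by a polynomial-size DNF at fixed $\lambda$.

## A Utility lemmas

Given $S$, the free-sign posterior is a mixture of the two fixed-sign posteriors. The probability of any event under it is at most the sum of its two fixed-sign probabilities. A limit proved for both fixed signs therefore also holds for the free sign. In this appendix the sign is fixed and $\lambda\ge0$ is arbitrary.

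Let $I$ be the event that the network fits $S$. Call a clause *allowed* if it contains no example from $N$. Define
$$w(x)=\pi(\text{allowed clauses containing }x),\qquad Z=1-\pi(\text{clauses that are not allowed}).$$
Then $Z\ge1-q\ge\frac12$. Let $Q$ be the law of $M$ independent units, each conditioned to be idle or allowed. It depends only on the examples in $N$. Put
$$\Phi=\mathbb E_Q\,\mu(U\cap N)=2^{-n}\sum_{x\in N}\Bigl[1-\bigl(1-w(x)/Z\bigr)^M\Bigr].\tag{1}$$

Let $s$ be the least number of clauses with union $G$. Clearly $s\le K_\beta(f)$. Also $s\le2^{n-1}\le M$, because $G$ meets each pair of inputs differing only in the last bit in a clause or in the empty set. Set
$$b=(n+1)(\lambda+2),\qquad B=b\min(s,m).$$
Every clause satisfies $\pi(C)\ge(z/3)^{n+1}\ge e^{-b}$.

**Lemma A.1 (Evidence).** *The posterior is $Q$ conditioned on $S\cap G\subseteq U$, and this event has $Q$-probability at least $e^{-B}$. Consequently,*
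$$e^{-B}Z^M\le P_\lambda(I\mid\beta)\le Z^M.$$

*Proof.* The event $I$ says that every unit is idle or allowed and that $S\cap G\subseteq U$. The first requirement has probability $Z^M$. To meet the second, it suffices to prescribe at most $\min(s,m)$ units: either $s$ clauses with union $G$, or the singletons of the examples in $G$. All these clauses are allowed, and each prescription has $Q$-probability at least $e^{-b}$. ∎

The next lemma shows that unwanted units survive the conditioning, however complicated the target is.

**Lemma A.2 (Insertion).** *Let $m\le M/2$. Let $\mathcal C$ be a non-empty family of clauses containing $x$, chosen independently of $S$, with $\mu(C\cap N)\le t$ for all $C\in\mathcal C$. Then*
$$\Pr(x\notin U)\le2mt+\frac4{M\pi(\mathcal C)}.$$

*Proof.* Fix $S$ and write $P=P_\lambda(\,\cdot\mid\beta)$. Let $A_j$ be the event that the units other than $j$ fit $S$ on their own and do not contain $x$. Suppose $I$ holds and $x\notin U$. Choose one covering unit for each example in $G$. Then $A_j$ holds for each of the at least $M-m$ units not chosen. Hence
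$$(M-m)\,P(I,\ x\notin U)\le\sum_jP(A_j).$$

Consider the event that $A_j$ holds and unit $j$ is an allowed clause containing $x$. It has probability $P(A_j)w(x)$ and implies $I$. These events are disjoint, since $j$ is then the only unit containing $x$. Thus $w(x)\sum_jP(A_j)\le P(I)$. When $w(x)>0$, it follows that
$$P(x\notin U\mid I)\le\frac2{Mw(x)}.$$

Each clause in $\mathcal C$ fails to be allowed with probability at most $mt$. By Markov's inequality, $w(x)\ge\pi(\mathcal C)/2$ except with probability $2mt$ over $S$. ∎

We also need the following observation. There are fewer than $3^n$ clauses, and $C$ is allowed with probability at most $e^{-m\mu(C\cap N)}$. So, except with probability $3^ne^{-3n}\le e^{-n}$,
$$\mu(C\cap N)\le3n/m\quad\text{for every allowed clause }C.\tag{2}$$

**Lemma A.3 (Reduction to independent units).** *If $nB=o(m)$, then $\epsilon-\Phi\to0$.*

*Proof.* We have $\epsilon=\mu(G\setminus U)+\mu(U\cap N)$. Fix $t\in(0,1)$.

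*Uncovered points.* The event $\mu(G\setminus U)>t$ is empty unless $t<\mu(G)$, so assume this. Condition on which examples lie in $N$ and on their values. This fixes $Q$, and the other $m'$ examples are independent and uniform on $G$. By Lemma A.1, the posterior probability of the event is at most
$$e^B\,Q\bigl(\mu(G\setminus U)>t,\ S\cap G\subseteq U\bigr).$$
Its average over the $m'$ examples is at most $e^B(1-t/\mu(G))^{m'}$. Averaging over $m'\sim\mathrm{Bin}(m,\mu(G))$ gives $e^B(1-t)^m$, which tends to zero.

*Wrongly covered points.* We use the following inequality of Boucheron et al. (2000). Let $Y\ge0$ be a function of independent variables, and let $Y_j$ be a function of all but the $j$-th. If $0\le Y-Y_j\le1$ for all $j$ and $\sum_j(Y-Y_j)\le Y$, then for $y>0$,
$$\Pr(|Y-\mathbb EY|\ge y)\le2\exp\Bigl(-\frac{y^2}{2\mathbb EY+2y/3}\Bigr).$$

Assume (2) and work under $Q$. Take $Y=\frac m{3n}\mu(U\cap N)$, and let $Y_j$ be its value with unit $j$ removed. The difference $Y-Y_j$ measures the points of $N$ covered by unit $j$ alone. These sets are disjoint and obey (2), so both hypotheses hold. Since $\mathbb EY\le m/(3n)$,
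$$Q\bigl(|\mu(U\cap N)-\Phi|\ge t\bigr)\le2e^{-t^2m/(9n)}.$$
By Lemma A.1, the posterior probability is at most $2e^{B-t^2m/(9n)}$, which tends to zero. ∎

## B Results on the critical length

### B.1 Proof of Proposition 3.2

The function $\varphi$ is strictly concave, with $\varphi(p)=1-p>0$ and $\varphi(1)=\log_2p<0$. It therefore has a unique zero $\gamma$ in $(p,1)$, and it is positive on $[p,\gamma)$ and negative on $(\gamma,1]$. Differentiating gives $\varphi'(\gamma)=-\nu$. Since $\gamma>p$ and $p/(1-p)=2z$, we have $r>2$. Expanding $H(\gamma)$ gives
$$\gamma\nu=\gamma\nu+\varphi(\gamma)=1+\log_2\frac{1-p}{1-\gamma}>1.$$

Uniformly in $\ell$, we have $\log_2a_\ell=n\varphi(\ell/n)+O(\log n)$. So $L$ exists for large $n$, and $L/n\to\gamma$. The ratio
$$\frac{a_{\ell-1}}{a_\ell}=\frac{\ell}{(n-\ell+1)z}$$
increases with $\ell$, equals $r_n$ at $\ell=L+1$, and tends to $r$ when $\ell=L+O(1)$. Multiplying consecutive ratios proves both claims about $a_{L-j}$. The inequalities $a_L\ge1>a_{L+1}$ give $1\le a_L<r_n$.

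Finally, Stirling's formula gives $a_L=\Theta(n^{-1/2}2^{n\varphi(L/n)})$. Hence $n\varphi(L/n)=\frac12\log_2n+O(1)$, and expanding $\varphi$ at $\gamma$ gives the formula for $L$. ∎

For large $n$ we have $2\le r_n\le2r$, and so
$$a_{L-j}\le\bar a_j:=2r\max\{2^j,(2r)^j\}.\tag{3}$$
The series $\sum_{j\in\mathbb Z}\bar a_je^{-u2^j}$ converges for each $u>0$. By dominated convergence, it tends to zero as $u\to\infty$.

### B.2 Proof of Theorem 4.1

(a) Since $\gamma<1$, we have $m\le M/2$ for large $n$. Fix $j\ge0$. Apply Lemma A.2 to all clauses of length $L-j$ containing $x$, and average over $x$:
$$\mathbb E[1-\mu(U)]\le2m2^{j-L}+4/a_{L-j}\le4r^{-j}+o(1).$$
Since $j$ is arbitrary, the left side tends to zero.

(b) Here $s\le2^k$, so $nB=O(n^22^k)=o(m)$ and Lemma A.3 applies. Let $C$ contain a point $x\in N$. Every point of $C$ that agrees with $x$ on the $k$ relevant variables lies in $N$, so $\mu(C\cap N)\ge2^{-|C|-k}$. By (1), (3) and $Z\ge\frac12$,
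$$\mathbb E\Phi\le2\max_{x\in N}\mathbb E[Mw(x)]\le2\sum_{j\in\mathbb Z}\bar a_j\exp\bigl(-2^j\,m2^{-L-k}\bigr)\to0.\qquad∎$$

## C Function class: parity

### C.1 Proof of Theorem 4.2

Fix either sign. We have $s\le2^{k-1}$, so $nB=O(n^22^k)=O(2^L/n)=o(m)$. By Lemma A.3, it suffices to evaluate (1). A clause that fixes all $k$ relevant bits lies wholly in $G$ or wholly in $N$. Every other clause has exactly half of its points in $N$.

**The normaliser.** Idle units have probability $1-q+o(1)$. The clauses inside $G$ are always allowed and have mass $qp^k/2$. Choose $\tau\in(p,\gamma)$. By the law of large numbers, the clauses longer than $\tau n$ have mass $o(1)$. Any remaining clause is allowed with probability at most $\exp(-m2^{-\tau n-1})=o(1)$. Markov's inequality gives
$$Z=1-q+qp^k/2+o(1).\tag{4}$$

**The mean at one length.** Fix $x\in N$. All estimates below are uniform in $x$. Let $X_\ell$ be the fraction of the length-$\ell$ clauses containing $x$ that are allowed, so that
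$$Mw(x)=\sum_\ell a_\ell X_\ell.$$
Take $\ell=L-j$ with $j$ fixed. The fraction of these clauses that fix all $k$ relevant bits is
$$\prod_{i=0}^{k-1}\frac{\ell-i}{n-i}=\gamma^k+o(1).$$
The error is uniform in $k$: it vanishes for each fixed $k$, and for large $n$ both the product and $\gamma^k$ are at most $((1+\gamma)/2)^k$. A clause is allowed with probability $(1-\mu(C\cap N))^m$. Therefore
$$\mathbb EX_\ell=\gamma^ke^{-u2^j}+(1-\gamma^k)e^{-u2^{j-1}}+o(1).$$

**The variance at one length.** For two such clauses $C$ and $C'$, let $y$, $y'$ and $y''$ be the measures of $C\cap N$, $C'\cap N$ and $C\cap C'\cap N$. The covariance of the events that they are allowed is
$$(1-y-y'+y'')^m-(1-y)^m(1-y')^m\le my''\le m2^{-\ell-d},$$
where $d$ counts the coordinates fixed by $C'$ but not by $C$. For independent uniform choices of $C$ and $C'$, the variable $d$ is hypergeometric, with mean $\ell(n-\ell)/n=\Theta(n)$ and variance $O(n)$. Hence $\mathbb E2^{-d}\to0$. Since $m2^{-\ell}=O(1)$, we obtain $\operatorname{Var}X_\ell\to0$.

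**Summing over lengths.** For every $\ell$, we have $\mathbb EX_\ell\le\exp(-m2^{-\ell-1})$. By (3), for large $n$ the lengths with $|j|>J$ contribute at most $\sum_{|j|>J}\bar a_je^{-u2^{j-2}}$ to $\mathbb E[Mw(x)]$. This bound vanishes as $J\to\infty$. Applying the mean and variance estimates to the remaining lengths, and using Proposition 3.2, gives
$$Mw(x)=a_L\bigl[\gamma^k\Psi(u)+(1-\gamma^k)\Psi(u/2)\bigr]+o(1).$$

Now use $\Psi(u/2)=r\Psi(u)$ and (4) to get $Mw(x)/Z=a_Lc_k\Psi(u)+o(1)$. The main term is bounded, so each bracket in (1) equals $1-\exp(-a_Lc_k\Psi(u))+o(1)$. The brackets lie in $[0,1]$, so the error tends to zero in mean, uniformly in $x$. Summing over $N$, which has measure $\frac12$, completes the proof. ∎

### C.2 Proof of Corollary 4.3

The numerator of $c_k$ increases with $k$ and its denominator decreases, so $c_k\le c_\infty=r/(1-q)$. Using $(1-\gamma)r=\gamma/z$ and $q/(1-q)=z$,
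$$\frac{c_\infty}{c_1}=r\cdot\frac{1+zp/2}{\gamma(1+1/z)}.$$
Since $\gamma>p$ and $z\le1$,
$$\gamma(1+1/z)>\frac{2+2z}{1+2z}\ge\frac{1+2z+z^2}{1+2z}=1+zp/2.$$
Hence $c_k\Psi(2u)\le(c_\infty/r)\Psi(u)<c_1\Psi(u)$, with a gap independent of $n$ and $k$. As $a_L$ stays in $[1,2r]$, the two errors given by Theorem 4.2 are separated by a positive constant. ∎

## D Function class: perturbed disjunctions

This appendix proves Theorem 4.4.

### D.1 Choice of constants

For $0<\sigma_1<\sigma_0<\frac12$, put $\delta=\sigma_0+\sigma_1$ and
$$A=\varphi(1-\delta)-H(\delta)+\frac{H(2\sigma_0)+H(2\sigma_1)}2,\qquad E=\delta H(\sigma_1/\delta).$$

**Lemma D.1.** *One can choose $\sigma_0$ and $\sigma_1$ so that $A>0$ and $E<1-\gamma$. At $\lambda=0$, one can have $A>0$ and $E<0.09$.*

*Proof.* Let $\delta_0=1-\gamma$. Since $\gamma\nu>1$, we can fix $\kappa$ with
$$\frac{\delta_0}{2\gamma\nu\ln2}<\kappa<\frac{\delta_0}{2\ln2}.$$
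For small $t>0$, set $\delta=\delta_0+\kappa t^2$, $\sigma_0=\delta(1+t)/2$ and $\sigma_1=\delta(1-t)/2$. Using $\varphi'(\gamma)=-\nu$ and $H''(y)=-1/(y(1-y)\ln2)$, Taylor expansion gives
$$A=\Bigl(\nu\kappa-\frac{\delta_0}{2\gamma\ln2}\Bigr)t^2+O(t^4),\qquad E=\delta_0+\Bigl(\kappa-\frac{\delta_0}{2\ln2}\Bigr)t^2+O(t^4).$$
Both inequalities hold for small $t$.

At $\lambda=0$, take $\sigma_0=0.25$ and $\sigma_1=0.015$. Then $A=\frac12(1+H(0.03))-\log_2(3/2)>0.012$, and $E=0.265\,H(3/53)<0.084$. ∎

Fix such a choice and any $\gamma'\in(\gamma,1-E)$. At $\lambda=0$, take $\gamma'=0.91$. By continuity, there is a constant $c>0$ with
$$\sigma_1+c<\delta/2,\qquad\delta H\bigl((\sigma_1+c)/\delta\bigr)<1-\gamma'.\tag{5}$$

### D.2 The target

Let $h=\lceil c^{-2}\ln n\rceil$. For large $n$, partition the coordinates into blocks of sizes between $h$ and $2h$. Let $g(x)=1$ if the fraction of ones in some block exceeds $\frac12+c$, and put
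$$f=x_1\vee x_2\vee g.$$
This function is monotone. Listing the accepted patterns of each block gives $K_{+1}(f)\le2+2hn2^{2h}=n^{O(1)}$. Hoeffding's inequality gives $\mu(g=1)\le ne^{-2c^2h}\le1/n$. In particular, $\mu(f=0)\to\frac14$. Every input with $f=0$ has at most $(\frac12+c)n$ ones.

### D.3 The positive sign

Let $\beta=1$ and $m\le2^{\gamma'n}$. Consider an input $x$ whose number of ones is within $n^{2/3}$ of $n/2$. Such inputs have total measure $1-o(1)$. Let $\mathcal C$ consist of the clauses containing $x$ that leave free exactly $\lfloor\sigma_0n\rfloor$ of its zeros and $\lfloor\sigma_1n\rfloor$ of its ones.

There are $2^{n(H(2\sigma_0)+H(2\sigma_1))/2+o(n)}$ such clauses, each of length $(1-\delta)n+O(1)$. Hence
$$M\pi(\mathcal C)=2^{An+o(n)}\to\infty.$$

Each $C\in\mathcal C$ fixes $(\frac12-\sigma_1+o(1))n$ coordinates to one. A point of $C\cap N$ therefore has at most $(\sigma_1+c+o(1))n$ ones among the $\delta n+O(1)$ free coordinates. The entropy bound on binomial sums and (5) give
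$$\mu(C\cap N)\le2^{-n+n\delta H((\sigma_1+c)/\delta)+o(n)}=o(2^{-\gamma'n}).$$
Lemma A.2 now shows that $\Pr(x\notin U)\to0$, uniformly over these $x$. Thus $\mu(U)\to1$ and $\epsilon\ge\frac14-o(1)$.

### D.4 The free sign

Choose $p<\tau<\tau'<\gamma$. If $m\le2^{\tau'n}$, the claim follows from Theorem 4.1(a). For larger $m$, it suffices to show that the posterior chooses $\beta=1$ with probability tending to one. Write $Z_+$ and $Z_-$ for the two values of $Z$.

For $\beta=1$, every clause containing the literal $x_1$ or the literal $x_2$ is allowed. Hence
$$Z_+\ge1-q+q(p-p^2/4).$$

For $\beta=-1$, a clause that does not contain both $\neg x_1$ and $\neg x_2$ has at least half of its points in $N$. If its length is at most $\tau n$, it is allowed with probability at most $\exp(-2^{(\tau'-\tau)n-1})$. Longer clauses have mass $o(1)$. Hence
$$Z_-\le1-q+qp^2/4+o(1).$$

So $Z_+/Z_-$ exceeds a constant greater than one with probability tending to one. By Lemma A.1, the posterior odds in favour of $\beta=1$ are at least $e^{-bK_{+1}(f)}(Z_+/Z_-)^M$. This tends to infinity, because $bK_{+1}(f)$ is polynomial and $M$ is exponential. ∎

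## E Results on weight decay

Here $\lambda\ge0$ may depend on $n$.

**Lemma E.1 (Long clauses).** *The clauses longer than $D=\lceil8n/(1+\lambda)\rceil$ have mass at most $e^{-2n}$.*

*Proof.* There are no such clauses unless $D<n$, in which case $\lambda\ge1$ and $D\ge4n/\lambda$. Using $p\le2z$ and $e\lambda/2\le e^{\lambda/2}$, their mass is at most
$$\binom nDp^D\le\Bigl(\frac{enp}D\Bigr)^D\le\Bigl(\frac{e\lambda z}2\Bigr)^D\le e^{-\lambda D/2}\le e^{-2n}.\qquad∎$$

### E.1 Proof of Theorem 4.5

(a) Let $\ell=\lfloor n/(4+4\lambda)\rfloor-1$. The hypothesis gives $m2^{-\ell}\to0$. In particular, $\ell\ge1$ and $m\le M/2$ for large $n$. Let $\mathcal C$ consist of the clauses containing $x$ that fix each of the first $\ell$ coordinates. Then
$$\pi(\mathcal C)=q\,(p/2)^\ell(1-p/2)^{n-\ell}=q^{\ell+1}(1-p/2)^n.$$
Since $q\ge e^{-(1+\lambda)}$ and $1-p/2\ge\frac23$,
$$M\pi(\mathcal C)\ge\tfrac12(4/3)^ne^{-n/4}\to\infty.$$
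Apply Lemma A.2 with $t=2^{-\ell}$ and average over $x$.

(b) For $C_0\ge3$ we have $nB=o(m)$, so by Lemma A.3 it suffices to show that $\Phi\to0$. Let $V$ be the union of all allowed clauses of length at most $D$. By Lemma E.1 and $Z\ge\frac12$,
$$\Phi\le\mu(V\cap N)+2Me^{-2n}.$$

We use Theorem 1.1 of Lovett et al. (2020), specialised to DNFs. It states that any family of clauses of length at most $D$ has a subfamily of size at most $(2+D^{-1}\log_2(1/\eta))^{O(D)}$ whose union misses at most measure $\eta$ of the original union. The implied constant is absolute.

With $\eta=1/n$, the subfamily has size at most $(n2^D)^{O(1)}$. All its clauses are allowed. On the event (2), therefore,
$$\mu(V\cap N)\le\frac1n+\frac{3n}m\,(n2^D)^{O(1)}.$$
This tends to zero when $C_0$ is large enough. ∎

### E.2 Proof of Theorem 4.6(a)

The total mass $\rho$ of all clauses satisfies $\rho\le\frac12$ and $\rho\le qnp\le2nz^2$. Choose a sign attaining $K(f)$, prescribe $s\le K(f)$ units with union $G$, and make the others idle. This shows that
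$$P_\lambda(f_\theta=f)\ge\tfrac12e^{-bK(f)}(1-\rho)^M\ge\tfrac12\exp\bigl(-bK(f)-4nMz^2\bigr).$$
The usual Occam argument finishes the proof. We have $P_\lambda(I)\ge P_\lambda(f_\theta=f)$, and a network with error above $t$ fits $S$ with probability at most $e^{-tm}$. Hence, for each fixed $t>0$,
$$\Pr(\epsilon>t)\le2\exp\bigl(bK(f)+4nMz^2-tm\bigr)\to0.\qquad∎$$

### E.3 Proof of Theorem 4.6(b)

**The target.** Let $v$ be the largest integer with $v2^v\le n-1$, so that $2^v=\Theta(n/\log n)$. Choose $2^v$ disjoint sets of $v$ coordinates among the first $n-1$, called *tribes*. Let $T(x)=1$ if $x$ is all ones on some tribe, and put
$$f=x_n\wedge T.$$
Then $K_{+1}(f)\le(v+1)2^v\le2n$. Also, $\mu(T=0)=(1-2^{-v})^{2^v}$ is at least $\frac14$ and tends to $1/e$.

By passing to subsequences, we may treat $\lambda\le\sqrt n$ and $\lambda>\sqrt n$ separately. In the first case, Theorem 4.5(a) shows that the network is almost constant. Its error is then at least $\frac12(1-1/e)-o(1)$, which exceeds $\frac1{2e}$ for large $n$.

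Now let $\lambda>\sqrt n$. The hypothesis implies $Mz^2\to\infty$, so $\lambda\le n$ for large $n$. Thus $b=O(n^2)$ and $bm=o(Mz^2)$.

**The posterior chooses $\beta=-1$.** Each of the $2n$ clauses of length one meets $f^{-1}(0)$ in measure at least $\frac18$. Since $m\ge n$, none of them is allowed for $\beta=1$, except with probability $2n(7/8)^n$. In that case,
$$Z_+\le1-2n\pi_1.$$

For $\beta=-1$, the clause $\neg x_n$ is always allowed. For large $n$, the clauses of length at least two have mass at most
$$\pi_1\sum_{\ell\ge2}(2n)^\ell z^{\ell-1}\le8n^2z\,\pi_1\le\pi_1/2.$$
It follows that
$$Z_-\ge1-(2n-1)\pi_1-\pi_1/2\ge Z_+(1+\pi_1/2).$$
Since $\pi_1=(1-o(1))z^2$, Lemma A.1 bounds the posterior odds in favour of $\beta=-1$ from below by
$$e^{-bm}(1+\pi_1/2)^M\ge\exp(Mz^2/4-bm)\to\infty.$$
It remains to bound the error of the fixed-sign posterior with $\beta=-1$.

**Long units cover almost nothing.** Let $D'=\lceil n^{2/3}\rceil$, which exceeds $D$ for large $n$, and let $R=\lceil2bm\rceil$. By Lemma E.1, the $Q$-probability that at least $R$ units are longer than $D'$ is at most $(2Me^{-2n})^R\le e^{-R}$ for large $n$. By Lemma A.1, the posterior probability is at most $e^{bm-R}\to0$. As $R$ is polynomial in $n$, the long units cover measure at most $R2^{-D'}=o(1)$ with probability tending to one.

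**Short units cannot approximate the target.** Restrict to the half-cube $x_n=1$, with uniform measure $\mu'$. There, $G$ is the set $\{T=0\}$. Let $V$ be the part of this half-cube covered by units of length at most $D'$, and put
$$y_i=\mu'(V\cap\{T=i\}),\qquad i=0,1.$$

For each $x\in V\cap\{T=0\}$, choose a short unit containing it. This unit involves at most $D'$ tribes. Setting any other tribe to all ones produces a point of $V\cap\{T=1\}$. That point has exactly one all-ones tribe, so it determines both the altered tribe and the values of $x$ outside it. It therefore arises from at most $2^v$ pairs of an input and a tribe. Counting pairs gives
$$(2^v-D')\,y_0\le2^v\,y_1.$$
The error of $V$ on the half-cube is consequently
$$y_1+\mu'(T=0)-y_0\ \ge\ \mu'(T=0)-D'2^{-v}\ =\ \frac1e-o(1).$$
The half-cube has measure $\frac12$, and the long units change the error by $o(1)$. Hence $\epsilon\ge\frac1{2e}-o(1)$. ∎
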